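# Pseudo Orthonormal Bases Give the Optimal Generalization Capability for One-Sided Completely Monotone Spectra

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a trigonometric polynomial space, sample points are optimal exactly when their sampling functions form a pseudo orthonormal basis. In an infinite dimensional model, every finite sample suffers from aliasing, and the finite dimensional argument breaks down. This paper solves the active learning problem for complex random Fourier series whose spectrum is one-sided and completely monotone, observed in white noise. The class includes every summable power law and every geometric spectrum. For each such spectrum, each sample size, and each positive noise level, equidistant points are the only design that minimizes the Bayes generalization error. They are also the only design that maximizes the information gain. The theorem extends to further input variables in which the model is finite dimensional with constant kernel diagonal, for sample sizes divisible by that dimension. The sharp bound is then attained if and only if the sampling functions of a truncated model form a pseudo orthonormal basis. Two-sided infinite spectra are not covered.

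**Keywords:** pseudo orthonormal basis (PONB), active learning, generalization capability, Gaussian process, analytic signal, aliasing, complete monotonicity, universal optimality.

## 1. INTRODUCTION

A *pseudo orthonormal basis* (PONB) is a tight frame with frame bound 1 whose elements have equal norms [1, 2]. This paper shows that PONBs determine the optimal training data in a class of infinite dimensional models.

Sugiyama and Ogawa [1] proved that PONBs characterize optimal sampling in a trigonometric polynomial space. There the bias can be removed, and only the noise has to be suppressed. When the target has infinitely many frequencies, the design also decides which frequencies are confused with each other. Design problems for random functions go back to Sacks and Ylvisaker [3], and their asymptotic theory is presented in [4]. Optimal measurements are known when arbitrary linear functionals are allowed [5], but these are generally not point evaluations. For point evaluations, there are comparisons among lattices [6], exact results for the exponential covariance [7, 8], and worst-case results for noiseless holomorphic functions [9].

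A related theory concerns pair energies. Cohn and Kumar [10] proved that a regular polygon minimizes the energy for every completely monotone function of squared distance. This property is called *universal optimality* (see also [11]). The generalization error contains the inverse of the whole covariance matrix, so it is not a pair energy, and those results do not apply to it.

We prove a universal optimality theorem for the generalization error itself. The target is an analytic signal, that is, a complex Fourier series with nonnegative frequencies, and its spectrum is completely monotone. No restriction relates the sample size, the noise level, and the smoothness. As far as we know, this was not known even for power law spectra. We derive consequences for sequential designs, for sampling on the line, and for the memory of linear recurrent networks.

The proof uses three known ideas: the reduction to extreme rays as in [10], the Stein equation of displacement theory [12], and the convexity test for quasi-arithmetic means [13, Sec. 3.16]. The new step is to split the error into innovations and to apply one sharp aliasing inequality twice to each of them, once to the spectrum and once to its square. This step needs one-sidedness. We do not settle the corresponding problem for ordinary point samples of a real stationary process.

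## 2. FORMULATION OF THE LEARNING PROBLEM

This section expresses sampling through a unitary matrix and specifies the criterion and the model.

### 2.1. Learning as an Inverse Problem

An input is a pair $(x,\eta)$, where $x\in\mathbf R/2\pi\mathbf Z$ and $\eta$ belongs to a probability space. Let $g_1,\dots,g_\mu$ be orthonormal functions of $\eta$ such that
$$\sum_{j=1}^\mu |g_j(\eta)|^2=\mu\quad\text{for all }\eta .$$
Trigonometric polynomial spaces in any number of variables are examples. The *single-variable case* is $\mu=1$, $g_1=1$. The target function is
$$f(x,\eta)=\sum_{k=0}^\infty\sum_{j=1}^\mu f_{kj}\,e^{ikx}g_j(\eta).\tag{1}$$
Its coefficients are uncorrelated zero-mean complex random variables with $E|f_{kj}|^2=s_k>0$ and $\sum_k s_k<\infty$. We call $(s_k)$ the *spectrum*.

Let $N$ be a positive integer and $M=\mu N$. A *design* consists of $M$ sample points $(x_m,\eta_m)$, not necessarily distinct, and precisions $p_m\ge0$ with $\sum_m p_m=M$. We observe
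$$y_m=\sqrt{p_m}\,f(x_m,\eta_m)+n_m .$$
The noise $n$ has zero mean and covariance matrix $\sigma^2I$ with $\sigma^2>0$, and is uncorrelated with $f$. Ordinary sampling has $p_m=1$. Other values allow an unequal allocation of the measuring effort.

Put $U=\operatorname{diag}(e^{ix_m})$, $v_j=(\sqrt{p_m}\,g_j(\eta_m))_{m=1}^M$, and $V=(v_1,\dots,v_\mu)$. Then
$$y=\sum_{k,j}f_{kj}\,U^kv_j+n,\qquad U^*U=I,\qquad \sum_{j=1}^\mu\|v_j\|^2=\mu M.\tag{2}$$
Our inequalities use only eq.(2). We call any pair $(U,V)$ satisfying its last two conditions a *system*, whether or not $U$ is diagonal.

### 2.2. Learning Criterion and Model

For bounded positive weights $w_k$, the generalization error is
$$J_G=\min E\sum_{k,j}w_k|\hat f_{kj}-f_{kj}|^2,$$
where the minimum is over learning results $\hat f$ that are linear in $y$. The main case is $w_k=1$, which gives the mean squared $L^2$ error. With
$$C=\sigma^2I+\sum_k s_kU^kVV^*U^{-k},$$
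orthogonal projection gives
$$J_G=\sum_{k,j}w_k\bigl(s_k-s_k^2\,(U^kv_j)^*C^{-1}U^kv_j\bigr).\tag{3}$$
We also consider the *information gain* $J_I=\log\det(C/\sigma^2)$.

By the *Gaussian case* we mean that all $f_{kj}$ and $n_m$ are independent circular Gaussian variables. Then $J_G$ is the Bayes risk among all learning methods, and $J_I$ is the mutual information between $f$ and $y$.

**Definition 2.1.** *A sequence $(t_k)_{k\ge0}$ is completely monotone if $t_k=\int_{[0,1]}r^k\,d\omega(r)$ for a finite positive measure $\omega$.*

By Hausdorff's theorem, this means that the successive differences alternate in sign [14]. Sums, products, and shifts of such sequences are again completely monotone.

**Definition 2.2.** *A spectrum is admissible for $N$ if there is a positive summable completely monotone sequence $(t_k)$ such that*
$$s_k\ge t_k\quad(k<N),\qquad s_k=t_k\quad(k\ge N).$$

The spectra $(k+c)^{-p}$ with $c>0$, $p>1$, and $r^k$ with $0<r<1$ are admissible for every $N$. The first $N$ variances may be increased arbitrarily.

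We order the pairs $(k,j)$ lexicographically and put
$$B_{kj}=\sigma^2I+\sum_{(k',j')>(k,j)}s_{k'}\,U^{k'}v_{j'}(U^{k'}v_{j'})^* .$$
This is the covariance of everything that disturbs the observation of $f_{kj}$ when the earlier coefficients are known. Suppose that all $v_j\neq0$. Let $c_{kj}$ minimize $c^*B_{kj}c$ under the constraint $c^*U^kv_j=1$, and define
$$a_{kj}=\frac{c_{kj}^*B_{kj}c_{kj}}{s_k},\qquad 
b_{kj}=\frac1{w_ks_k^2}\sum_{(k',j')>(k,j)}w_{k'}s_{k'}^2\,|c_{kj}^*U^{k'}v_{j'}|^2 .\tag{4}$$

**Proposition 2.3.** *If all $v_j\neq0$, then*
$$J_G=\sum_{k,j}w_ks_k\,\Phi(a_{kj},b_{kj}),\qquad J_I=\sum_{k,j}\log\Bigl(1+\frac1{a_{kj}}\Bigr),\tag{5}$$
*where $\Phi(a,b)=\dfrac{a^2+b}{a(1+a)}$.*

All proofs are collected in Appendix A.

## 3. PSEUDO ORTHONORMAL BASES AND ALIASING

This section shows that PONBs minimize aliasing.

Let $H_N$ be the $M$-dimensional space spanned by $e^{ikx}g_j(\eta)$ for $0\le k<N$ and $1\le j\le\mu$, with the $L^2$ inner product for the normalized measure. Let $\psi_m\in H_N$ be the *sampling function*, defined by $\langle F,\psi_m\rangle=F(x_m,\eta_m)$ for $F\in H_N$. We call a system *orthogonal* if
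$$\{U^kv_j/\sqrt M:\ 0\le k<N,\ 1\le j\le\mu\}$$
is an orthonormal basis of $\mathbf C^M$.

**Proposition 3.1.** *The system of a design is orthogonal if and only if all $p_m=1$ and $\{\psi_m/\sqrt M\}_{m=1}^M$ is a PONB in $H_N$. In the single-variable case, this holds if and only if all $p_m=1$ and, after reordering, $x_m=x_1+2\pi(m-1)/M$.*

Since $\dim H_N=M$, such a PONB is in fact an orthonormal basis.

To combine the $\mu$ coefficients of one frequency, we need a suitable mean. Put $h(u)=\log\frac{u}{1+u}$. For $\mathbf u\in(0,\infty)^\mu$, define $\mathcal G(\mathbf u)$ by
$$h(\mathcal G(\mathbf u))=\frac1\mu\sum_{j=1}^\mu h(u_j).\tag{6}$$
We extend it continuously to $[0,\infty)^\mu$ by setting $\mathcal G(\mathbf u)=0$ if some $u_j=0$.

**Lemma 3.2.** *The mean $\mathcal G$ has the following properties.*

1. *It is concave, and nondecreasing in each variable.*
2. *It is at most the arithmetic mean, with equality only if all the variables are equal.*
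3. *For $\mathbf u\in[0,\infty)^\mu$ and $\mathbf z\in(0,\infty)^\mu$,*
$$\mathcal G(\mathbf u+\mathbf z)\ge\mathcal G(\mathbf u)+\frac{\mu}{\sum_j1/z_j}.$$
*Equality implies $u_1=\dots=u_\mu$ and $z_1=\dots=z_\mu$.*

The next theorem is the aliasing inequality. It says that filters which pass one frequency must also pass a definite amount of the higher frequencies.

**Theorem 3.3.** *Let $(U,V)$ be a system, and let $c_j\in\mathbf C^M$ satisfy $c_j^*v_j=1$ for $1\le j\le\mu$. Let $(d_i)_{i\ge0}$ be summable, with $d_0>0$ and $d_i\ge t_i$ for a completely monotone sequence $(t_i)$. For $\tau\ge0$, put*
$$a_j=\frac1{d_0}\Bigl(\tau\|c_j\|^2+d_0\sum_{j'>j}|c_j^*v_{j'}|^2+\sum_{i\ge1}d_i\sum_{j'=1}^\mu|c_j^*U^iv_{j'}|^2\Bigr).$$
*Then*
$$\mathcal G(a_1,\dots,a_\mu)\ge\frac1{d_0}\Bigl(\frac\tau M+\sum_{l\ge1}t_{lN}\Bigr).\tag{7}$$
*If $\tau>0$ and $t_1>0$, equality implies that the system is orthogonal.*

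The function $\Phi$ is not increasing in $a$ everywhere. The following lemma shows when lower bounds on its two arguments are nevertheless enough.

**Lemma 3.4.** *Let $\alpha>0$ and $0<\beta<\alpha^2/(1+2\alpha)$. If $\mathcal G(\mathbf a)\ge\alpha$ and $\mathcal G(\mathbf b)\ge\beta$, then*
$$\frac1\mu\sum_{j=1}^\mu\Phi(a_j,b_j)\ge\Phi(\alpha,\beta).$$
*Equality implies $\mathcal G(\mathbf a)=\alpha$.*

## 4. ACTIVE LEARNING FOR COMPLETELY MONOTONE SPECTRA

We now state the main result. Let
$$S_k=\sum_{k'\ge0,\ k'\equiv k\ (\mathrm{mod}\ N)}s_{k'}$$
be the folded spectrum.

**Theorem 4.1.** *Let $M=\mu N$ and $\sigma^2>0$. Assume that the spectrum is admissible for $N$ and that $(w_k)$ is positive and completely monotone. Then every system satisfies*
$$J_G\ \ge\ \mu\sum_{k=0}^\infty w_k\Bigl(s_k-\frac{s_k^2}{\sigma^2/M+S_k}\Bigr),\tag{8}$$
$$J_I\ \le\ \mu\sum_{k=0}^{N-1}\log\Bigl(1+\frac{MS_k}{\sigma^2}\Bigr).\tag{9}$$
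*In each inequality, equality holds if and only if the system is orthogonal. For a design, this means that all $p_m=1$ and $\{\psi_m/\sqrt M\}_{m=1}^M$ is a PONB in $H_N$.*

For example, let the $g_j$ span the trigonometric polynomials of order $L$ in each of $d-1$ variables. Then the equidistant grid with $N\times(2L+1)^{d-1}$ points is optimal among all designs of that size on the $d$-dimensional torus.

The mechanism is as follows. When the coefficients below frequency $k$ are known, multiplication by $e^{-ikx}$ turns the remaining problem into one with a shifted spectrum. Complete monotonicity survives this shift. The quantity $a_{kj}$ measures the disturbance in the estimate of $f_{kj}$, and $b_{kj}$ measures the accompanying error in the later coefficients. Theorem 3.3 bounds the first through $(s_k)$ and the second through $(w_ks_k^2)$. A PONB attains both bounds at all frequencies at once.

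In the single-variable case, there is no divisibility condition on $M$. Theorem 4.1 and Proposition 3.1 give the following statement.

**Theorem 4.2.** *(Universal optimality) Let $f(x)=\sum_{k\ge0}f_ke^{ikx}$ have a positive, summable, completely monotone spectrum. For every $M\ge1$ and every $\sigma^2>0$, the designs that minimize the mean squared $L^2$ error are exactly the $M$ equidistant points with equal precisions. The same designs, and no others, maximize the information gain.*

Letting $\sigma^2\to0$ shows that equidistant points also minimize the error for noiseless data. Choosing the points sequentially gives no improvement either.

**Corollary 4.3.** *In the Gaussian case and under the assumptions of Theorem 4.1, the right-hand side of eq.(8) bounds from below the expected error of every learning method that takes $M$ ordinary samples, even if each sample point depends on the previous observations.*

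The next consequence concerns sampling without an anti-aliasing filter.

**Corollary 4.4.** *Let $f$ be a zero-mean stationary complex process on $\mathbf R$ with covariance $\int_0^\infty S(\xi)e^{i\xi t}d\xi$. Assume that $S$ is integrable and is the Laplace transform of a nonzero positive measure on $[0,\infty)$. Put $S=0$ on $(-\infty,0]$. Sample $f$ on a periodic set of density $\rho$, in white noise of variance $\sigma^2>0$. Then the time-averaged mean squared error of the best linear reconstruction is at least*
$$\int_0^\infty\Bigl(S(\xi)-\frac{S(\xi)^2}{\sigma^2/(2\pi\rho)+\sum_{l\in\mathbf Z}S(\xi+2\pi\rho l)}\Bigr)d\xi ,$$
*with equality if and only if the sampling is uniform.*

One-sided spectra also arise in recurrent networks, whose state depends only on past inputs. The memory of orthogonal networks was studied in [15], and cyclic networks were proposed in [16]. Consider the stationary network
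$$z_\ell=\sqrt r\,Uz_{\ell-1}+Vq_\ell+\zeta_\ell,\qquad 0<r<1,$$
with $M=\mu N$ units, where $(U,V)$ is a system. The inputs $q_\ell\in\mathbf C^\mu$ and the noises $\zeta_\ell\in\mathbf C^M$ are independent circular Gaussian vectors with covariances $I$ and $(1-r)\sigma^2I$. The memory at delay $k$ is
$$\mathfrak m(k)=\mu-E\bigl\|q_{\ell-k}-E[q_{\ell-k}\mid z_\ell]\bigr\|^2 .$$

**Corollary 4.5.** *Let $\sigma^2>0$ and $0<\gamma\le r$. Among all systems, the discounted memory $\sum_k\gamma^k\mathfrak m(k)$ is maximized exactly by the orthogonal ones. These are cyclic delay lines with $N$ mutually orthogonal stages. They are also exactly the maximizers of the mutual information between the state and the input history.*

## 5. EXAMPLES

This section gives two computations in the single-variable case with $w_k=1$.

In Ref. [1], two sampling schemes are both optimal:

(A) Sample once at each of $M$ equidistant points.

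(B) Sample $M/P$ times at each of $P$ equidistant points, where $P$ is the dimension of the model.

Theorem 4.1 shows that any positive completely monotone tail breaks this tie in favor of (A) when $P<M$. The error of (B) is the right-hand side of eq.(8) with $S_k$ folded modulo $P$. For $s_k=2^{-k}$, $M=4$, $P=2$, and $\sigma^2=0.4$, the errors of (A) and (B) are about $0.505$ and $0.908$. If instead the first $P$ variances tend to infinity and the sum of the others tends to zero, the bound (8) tends to $\sigma^2P/M$, the optimal value found in [1].

A nonincreasing spectrum is not sufficient for the theorem. Let $M\ge2$, $s_0=\dots=s_M=1$, and $s_k=0$ for $k>M$. By eq.(3),
$$J_G=M+1-\sum_i\frac{\lambda_i}{\lambda_i+\sigma^2},$$
where the $\lambda_i$ are the eigenvalues of $C-\sigma^2I$. Scheme (A) gives $2M,M,\dots,M$. Taking $M$ out of $M+1$ equidistant points makes all the eigenvalues equal to $M+1$. By strict concavity of $\lambda/(\lambda+\sigma^2)$, the second design is strictly better. This persists after a sufficiently small geometric tail is added. Hence the range $k<N$ of free variances in Definition 2.2 cannot be enlarged to $k\le N$.

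## 6. CONCLUSION

For one-sided completely monotone spectra, we obtained sharp bounds on the generalization error and the information gain, and showed that PONBs characterize equality. In one variable, equidistant sampling is therefore uniquely optimal for every sample size and every positive noise level. For a two-sided spectrum, removing a coefficient leaves a gap between two tails, and Theorem 3.3 no longer gives the bound that is needed. That case is not resolved here.

## APPENDIX A. PROOFS

### A.1. Proposition 2.3

We work in the Hilbert space of square integrable random variables. Let $\varepsilon_{kj}$ be $f_{kj}$ minus its projection onto the span of the components of $y$ and the earlier coefficients. These innovations are orthogonal to each other and to $y$. The error of the best linear estimate of $f_{k'j'}$ from $y$ lies in the span of the $\varepsilon_{kj}$ with $(k,j)\le(k',j')$. Parseval's equality and an exchange of nonnegative sums give
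$$J_G=\sum_{k,j}\ \sum_{(k',j')\ge(k,j)}w_{k'}\frac{|Ef_{k'j'}\overline{\varepsilon_{kj}}|^2}{E|\varepsilon_{kj}|^2}.\tag{10}$$

Fix $(k,j)$ and write $a,b,c$ for $a_{kj},b_{kj},c_{kj}$. Subtracting the earlier terms from $y$ leaves $f_{kj}U^kv_j+\zeta$. This vector is uncorrelated with the earlier coefficients, and $\zeta$ has covariance $B_{kj}$. Since $B_{kj}c=as_kU^kv_j$, the best linear estimate of $f_{kj}$ from it is $(f_{kj}+c^*\zeta)/(1+a)$. Hence
$$\varepsilon_{kj}=\frac{af_{kj}-c^*\zeta}{1+a},\qquad E|\varepsilon_{kj}|^2=Ef_{kj}\overline{\varepsilon_{kj}}=\frac{as_k}{1+a}>0.$$
For a later pair, $|Ef_{k'j'}\overline{\varepsilon_{kj}}|=s_{k'}|c^*U^{k'}v_{j'}|/(1+a)$. The inner sum in eq.(10) is therefore
$$\frac{w_ks_k^2(a^2+b)}{(1+a)^2}\cdot\frac{1+a}{as_k}=w_ks_k\Phi(a,b).$$

Adding $s_kU^kv_j(U^kv_j)^*$ to $B_{kj}$ multiplies its determinant by $1+1/a$. These factors telescope, and $B_{kj}\to\sigma^2I$ as $k\to\infty$. This proves the formula for $J_I$. □

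### A.2. Proposition 3.1

Let $W$ be the square matrix with columns $U^kv_j/\sqrt M$ for $k<N$. The system is orthogonal if and only if $W$ is unitary. The $m$-th row has squared norm $p_m$, so unitarity forces $p_m=1$.

When all $p_m=1$, the identity $W^*W=I$ says that $\frac1M\sum_m|\langle F,\psi_m\rangle|^2=\|F\|^2$ for all $F\in H_N$. Since $\|\psi_m\|^2=M$ for all $m$, this is the PONB condition.

For $\mu=1$, it says that $\sum_me^{ikx_m}=0$ for $0<k<M$. By Newton's identities, this is equivalent to $\prod_m(z-e^{ix_m})=z^M-\text{const}$. □

### A.3. Lemma 3.2

The function $h$ is increasing and strictly concave. This gives monotonicity and property 2. We have
$$h''(u)=-(1+2u)h'(u)^2,\qquad \frac1{1+2u}=\tanh\Bigl(-\frac{h(u)}2\Bigr).$$
Since $\tanh$ is strictly concave on $(0,\infty)$, eq.(6) gives
$$\frac1\mu\sum_j\frac1{1+2u_j}\le\frac1{1+2\mathcal G},\tag{11}$$
with equality only if all $u_j$ are equal.

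Differentiate eq.(6) twice along a line in $(0,\infty)^\mu$, and put $e_j=h'(u_j)\dot u_j$. We obtain
$$h'(\mathcal G)\,\ddot{\mathcal G}=(1+2\mathcal G)\Bigl(\frac1\mu\sum_je_j\Bigr)^2-\frac1\mu\sum_j(1+2u_j)e_j^2 .$$
By the Cauchy–Schwarz inequality and eq.(11), the right-hand side is nonpositive. For a nonzero direction, it is negative unless all $u_j$ are equal. This proves concavity, which extends to the boundary by continuity.

For property 3, consider the concave function $\theta\mapsto\mathcal G(\mathbf u+\theta\mathbf z)$ on $[0,\infty)$. Since $h(u)=-1/u+O(u^{-2})$ at infinity, its asymptotic slope is $\mu/\sum_jz_j^{-1}$. Its derivative is everywhere at least this slope, which gives the inequality. In the case of equality, the function is affine on $[0,1]$. Then $\mathbf u+\theta\mathbf z$ has equal components for every $\theta\in(0,1)$, and so do $\mathbf u$ and $\mathbf z$. □

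### A.4. Theorem 3.3

*Geometric sequences.* For $0\le r<1$ and $0\le j\le\mu$, put
$$K_j=\sum_{j'>j}v_{j'}v_{j'}^*+\sum_{i\ge1}r^iU^iVV^*U^{-i}.$$
For $j\ge1$, put $u_j(r)=c_j^*K_jc_j$. We claim that
$$\mathcal G(\mathbf u(r))\ge\frac{r^N}{1-r^N}.\tag{12}$$
This is trivial for $r=0$. For $r>0$, we use the identities
$$K_{j-1}=K_j+v_jv_j^*,\qquad K_\mu=rUK_0U^*.\tag{13}$$
Let $\mathcal R$ be the span of all $U^iv_j$, and let $M'\le M$ be its dimension. It is invariant under $U$. Each $K_j$ is positive definite on $\mathcal R$ and vanishes on $\mathcal R^\perp$. We take inverses and determinants on $\mathcal R$.

The Cauchy–Schwarz inequality gives $1=|c_j^*v_j|^2\le u_j(r)\,v_j^*K_j^{-1}v_j$. By eq.(13),
$$\prod_{j=1}^\mu\Bigl(1+\frac1{u_j(r)}\Bigr)\le\prod_{j=1}^\mu\bigl(1+v_j^*K_j^{-1}v_j\bigr)=\frac{\det K_0}{\det K_\mu}=r^{-M'}\le r^{-\mu N}.\tag{14}$$
The left-hand side equals $(1+1/\mathcal G(\mathbf u(r)))^\mu$. This proves eq.(12).

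*Mixtures.* Let $\omega$ represent $(t_i)$. Since the sequence is summable, $\omega$ has no mass at 1. Define the probability measure $\tilde\omega=(\omega+(d_0-t_0)\delta_0)/d_0$, and put
$$\bar{\mathbf u}=\int\mathbf u(r)\,d\tilde\omega(r),\qquad z_j=\frac{\tau\|c_j\|^2}{d_0}.$$
Then $a_j\ge\bar u_j+z_j$. Jensen's inequality and eq.(12) give
$$\mathcal G(\bar{\mathbf u})\ge\int\mathcal G(\mathbf u(r))\,d\tilde\omega\ge\int\frac{r^N}{1-r^N}\,d\tilde\omega=\frac1{d_0}\sum_{l\ge1}t_{lN}.\tag{15}$$
This proves eq.(7) for $\tau=0$. For $\tau>0$, we have
$$\sum_j\|c_j\|^{-2}\le\sum_j\|v_j\|^2=\mu M,\tag{16}$$
so the harmonic mean of the $z_j$ is at least $\tau/(Md_0)$. Property 3 of Lemma 3.2 gives eq.(7).

*Equality.* Suppose that $\tau>0$, $t_1>0$, and equality holds in eq.(7). Then equality holds in eqs.(15) and (16) and in property 3. The $z_j$ are therefore equal, and eq.(16) yields $\|v_j\|^2=M$ and $c_j=v_j/M$.

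The $\bar u_j$ are also equal. Hence $\mathcal G(\bar{\mathbf u})$ is the integral of the arithmetic mean of the $u_j(r)$. By property 2 and eq.(15), all $u_j(r)$ equal $u:=r^N/(1-r^N)$ for $\tilde\omega$-almost every $r$. Since $t_1>0$, we can fix such an $r$ in $(0,1)$.

Equality now holds in eq.(14). Thus $K_jc_j$ is a multiple of $v_j$, which gives
$$K_jv_j=Mu\,v_j,\qquad K_{j-1}v_j=M(1+u)v_j .$$
We show by induction that $v_1,\dots,v_j$ are orthogonal eigenvectors of $K_j$ with eigenvalue $Mu$. If this holds for $j-1$, then $v_j$ is an eigenvector of $K_{j-1}$ with a different eigenvalue. It is therefore orthogonal to $v_1,\dots,v_{j-1}$, and subtracting $v_jv_j^*$ does not change the action on these vectors. This completes the induction.

Put $\lambda=M(1+u)$, so that $Mu=r^N\lambda$. We have shown that
$$V^*V=MI,\qquad K_\mu V=r^N\lambda V,\qquad K_0V=\lambda V.$$
Suppose that $K_0e=r^i\lambda e$ with $0\le i<N-1$. By eq.(13), $K_\mu Ue=r^{i+1}\lambda Ue$. This eigenvalue differs from $r^N\lambda$, so $V^*Ue=0$. Since $K_0=K_\mu+VV^*$, it follows that $K_0Ue=r^{i+1}\lambda Ue$.

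Consequently, $K_0U^iV=r^i\lambda U^iV$ for $0\le i<N$. These $N$ eigenvalues are distinct, so the system is orthogonal. □

### A.5. Lemma 3.4

Put $x=a/(1+a)$ and $D(x)=(1-x)^2/x$. Then $\Phi(a,b)=x+bD(x)$ and $h(a)=\log x$. Define
$$x_0=\frac\alpha{1+\alpha},\qquad\lambda=x_0-\frac{\beta(1-x_0^2)}{x_0},\qquad\kappa=\beta(1+\beta)D(x_0).$$
The assumption on $\beta$ gives $0<\lambda<x_0$ and $\kappa>0$. We claim that
$$\Phi(a,b)-\lambda h(a)-\kappa h(b)\tag{17}$$
attains its minimum over $(0,\infty)^2$ at $(\alpha,\beta)$.

For fixed $x$, expression (17) is strictly convex in $b$. It is minimized at the positive solution $b(x)$ of $b(1+b)D(x)=\kappa$. Let $F(x)$ be the minimum value. Then
$$F'(x)=1-\frac\lambda x+b(x)D'(x)=\frac{1-x^2}{x^2}\bigl(B(x)-b(x)\bigr),\qquad B(x)=\frac{x(x-\lambda)}{1-x^2}.$$
For $x\le\lambda$, this is negative. For $x>\lambda$, it has the sign of
$$B(1+B)D-\kappa=\frac{(x-\lambda)(1-\lambda x)}{(1+x)^2}-\kappa=\frac{(1+\lambda)^2x}{(1+x)^2}-\lambda-\kappa .$$
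The last expression is strictly increasing on $(0,1)$. It vanishes at $x_0$, because $B(x_0)=\beta$. Hence $F$ is minimized at $x_0$, where $b(x_0)=\beta$. This proves the claim.

All $a_j$ and $b_j$ are positive, since their means are positive. Averaging the claim over $j$ gives
$$\frac1\mu\sum_j\Phi(a_j,b_j)-\Phi(\alpha,\beta)\ge\lambda\bigl(h(\mathcal G(\mathbf a))-h(\alpha)\bigr)+\kappa\bigl(h(\mathcal G(\mathbf b))-h(\beta)\bigr).$$
Both assertions follow. □

### A.6. Theorem 4.1

Replacing $V$ by $VQ$, with $Q$ a unitary $\mu\times\mu$ matrix, changes neither $J_G$, nor $J_I$, nor orthogonality of the system. Since $V\ne0$, we may therefore assume that all $v_j\neq0$. Put
$$\alpha_k=\frac1{s_k}\Bigl(\frac{\sigma^2}M+\sum_{l\ge1}t_{k+lN}\Bigr),\qquad\beta_k=\frac1{w_ks_k^2}\sum_{l\ge1}w_{k+lN}\,t_{k+lN}^2 .$$

*Two applications of Theorem 3.3.* Fix $k$ and take $c_j=U^{-k}c_{kj}$. First use $d_i=s_{k+i}$, the minorant $(t_{k+i})$, and $\tau=\sigma^2$. Then use $d_i=w_{k+i}s_{k+i}^2$, the completely monotone minorant $(w_{k+i}t_{k+i}^2)$, and $\tau=0$. By eq.(4), we obtain
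$$\mathcal G(a_{k1},\dots,a_{k\mu})\ge\alpha_k,\qquad\mathcal G(b_{k1},\dots,b_{k\mu})\ge\beta_k.\tag{18}$$

*The assumption of Lemma 3.4.* Write $T_l=t_{k+lN}$, $A=\sum_{l\ge1}T_l$, and $A_2=\sum_{l\ge1}T_l^2$. Chebyshev's integral inequality for the measure $r^k\,d\omega$ gives $T_0T_{l+l'}\ge T_lT_{l'}$. Since $s_k\ge T_0$,
$$s_k(A^2-A_2)=2s_k\sum_{l,l'\ge1}T_lT_{l+l'}\ge2\sum_{l,l'\ge1}T_l^2T_{l'}=2A_2A .$$
The weights are nonincreasing, so
$$0<\beta_k\le\frac{A_2}{s_k^2}\le\frac{(A/s_k)^2}{1+2A/s_k}<\frac{\alpha_k^2}{1+2\alpha_k}.$$
The last step uses $\alpha_k>A/s_k$.

*The bounds.* Proposition 2.3, eqs.(6) and (18), and Lemma 3.4 now give
$$J_G\ge\mu\sum_kw_ks_k\Phi(\alpha_k,\beta_k),\qquad J_I\le\mu\sum_k\log\Bigl(1+\frac1{\alpha_k}\Bigr).\tag{19}$$
Both bounds hold term by term in $k$. Equality in either forces $\mathcal G(a_{01},\dots,a_{0\mu})=\alpha_0$. By Theorem 3.3, the system is then orthogonal.

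*Orthogonal systems.* Conversely, let the system be orthogonal, and let $E_k$ be the range of $U^kV$. The spaces $E_0,\dots,E_{N-1}$ form an orthogonal decomposition of $\mathbf C^M$. So do their images $E_1,\dots,E_N$ under $U$. Hence $E_N=E_0$, and $U^kVV^*U^{-k}$ is $M$ times the orthogonal projection onto $E_{k\bmod N}$.

It follows that $U^kv_j$ is an eigenvector of $B_{kj}$, so $c_{kj}=U^kv_j/M$. Since $s_{k+lN}=t_{k+lN}$ for $l\ge1$, we get $a_{kj}=\alpha_k$ and $b_{kj}=\beta_k$. Thus equality holds in both parts of eq.(19).

Moreover, $C$ acts on $E_k$ as the scalar $\sigma^2+MS_k$. By eq.(3) and the definition of $J_I$, the two criteria equal the right-hand sides of eqs.(8) and (9). An orthogonal system always exists, for instance a cyclic shift of $N$ blocks of dimension $\mu$. The bounds in eq.(19) are therefore those in eqs.(8) and (9). The statement on designs follows from Proposition 3.1. □

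### A.7. Corollary 4.3

Condition on any independent randomization used by the method. Given the earlier observations, the choice of the next point does not depend on $f$. The likelihood of $f$ given the whole record is therefore the same as if the realized points had been fixed in advance. So the posterior is the same as for that fixed design. The conditional error of any learning result is at least $J_G$ of the realized design. Applying eq.(8) and taking expectations completes the proof. □

### A.8. Corollary 4.4

Let the sample points be $t_m+\ell T$ for $1\le m\le M$ and $\ell\in\mathbf Z$, so that $\rho=M/T$. Put $\Omega=2\pi/T$. For $0<\theta<\Omega$, define
$$s_k(\theta)=\Omega S(\theta+k\Omega),\qquad e_k(\theta)=\bigl(e^{i(\theta+k\Omega)t_m}\bigr)_{m=1}^M\qquad(k\ge0).$$
The sequence $(s_k(\theta))$ is positive, summable, and completely monotone.

The observations form a stationary vector sequence in $\ell$. With respect to $d\theta/\Omega$, its spectral density is $C(\theta)=\sigma^2I+\sum_ks_ke_ke_k^*$. The cross spectral density of $f(t+\ell T)$ with it is $R_t(\theta)=\sum_ks_ke^{i(\theta+k\Omega)t}e_k^*$. Orthogonal projection in the spectral domain shows that the error at time $t$ is
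$$\int_0^\Omega\Bigl(\sum_ks_k-R_tC^{-1}R_t^*\Bigr)\frac{d\theta}\Omega .$$
Averaging over $t\in[0,T]$ removes the cross terms in $k$. The integrand becomes eq.(3) with $\mu=1$, $w_k=1$, and $x_m=\Omega t_m$, since the phases $e^{i\theta t_m}$ cancel. Apply Theorem 4.1 for each $\theta$ and integrate, using $M\Omega=2\pi\rho$. If the points are not equidistant, the inequality is strict for every $\theta$. □

### A.9. Corollary 4.5

The stationary state is
$$z_\ell=\sum_{k\ge0}r^{k/2}U^kVq_{\ell-k}+n,$$
where $n$ is independent of the inputs and has covariance $\sigma^2I$. This is eq.(2) with $s_k=r^k$. The weights $w_k=(\gamma/r)^k$ are completely monotone, and they give
$$J_G=\sum_k\gamma^k\bigl(\mu-\mathfrak m(k)\bigr).$$
The mutual information is $J_I$. Both assertions follow from Theorem 4.1, and the cyclic structure $E_N=E_0$ was shown in A.6. □
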